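# Data Assimilation Below the Observation Scale: Sharp Error Exponents for Damped 2D Euler Flow under Strain

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters built on a smoothed machine learning surrogate can outperform interpolation of observations spaced far above any viscous scale. We determine how large this gain can be for the two-dimensional Euler equations with drag $\alpha$, in a periodic box that may be deformed by a background strain. We assume that vorticity and forcing stay bounded in $C^\beta$ and that the strain rate is at most $\Lambda>\alpha$. Put $b=\alpha/\Lambda$ and suppose $\beta+b\ne1$. The wind is observed on a grid of small spacing $h$, and the observation error $\gamma$ and surrogate error $\varepsilon$ are at most the interpolation error $h^{1+\beta}$. For sufficiently long assimilation cycles and a sufficiently large Hölder bound, the minimax long-time error is
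$$\max\big\{\gamma,\ h^{1-b}\varepsilon^{\frac{\beta+b}{1+\beta}},\ h^{\theta}\big\},\qquad \theta=\frac{1-b}{(1-b-\beta)_+},$$
up to an arbitrarily small loss in the exponent. It is attained by 3DVar with a smoothed surrogate. In particular, with perfect data and model, a fixed grid recovers every flow in the class if $\alpha>(1-\beta)\Lambda$, and no algorithm does so if $\alpha<(1-\beta)\Lambda$.

## 1 Introduction

Adrian, Sanz-Alonso and Willett [2025] ran 3DVar for a year with the neural weather model FourCastNet, using observations several hundred kilometers apart. Their analyses were more accurate than interpolated observations and showed detail below the observation spacing. To obtain this behavior they smoothed each forecast on a scale finer than that spacing. Without smoothing, their filter began to diverge within days.

They also proved a long-time error bound of order $\gamma+\varepsilon$, where $\gamma$ is the observation error and $\varepsilon$ is the surrogate's error over one cycle. The bound assumes that the dynamics contract in the unobserved directions. For fluid models, this assumption is usually verified by observing finely enough that viscosity damps everything else. Weather observations are many orders of magnitude coarser than that.

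Their experiments therefore raise questions that their theorem does not reach. If viscosity gives no help, how far below the observation spacing can a filter see? How accurate must the surrogate be? Could a more elaborate algorithm do much better than smoothed 3DVar?

We answer these questions, at the level of exponents, for a class of deterministic, nonlinear, inviscid two-dimensional flows. The answers depend on two numbers: the Hölder exponent $\beta$ of the vorticity, and the ratio $b$ of drag to strain.

## 2 Contributions

Our results hold under the regularity and strain bounds of Section 4, for long enough cycles and fine enough grids, with $\gamma,\varepsilon\le h^{1+\beta}$. Exponents are determined up to an arbitrarily small loss. The lower bounds require a large enough Hölder bound.

1. We prove that smoothed 3DVar, with point observations on a fixed grid, attains the error displayed in the abstract. No contraction hypothesis or accurate initialization is needed (Theorem 1).
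2. We prove a matching lower bound for all algorithms, using flows with background strain. When $\beta+b<1$, two flows with the same forcing can produce identical observations forever without approaching each other (Theorem 2).
3. We show that the floor $h^\theta$ also occurs on the ordinary torus, when $2\beta+b<1$, the sensors have smooth footprints, and $\gamma,\varepsilon$ are an arbitrarily high power of $h$ (Theorem 3).

## 3 Related work

**Long-time filter accuracy.** Hayden et al. [2011], Azouani et al. [2014] and Sanz-Alonso and Stuart [2015] prove accuracy for viscous flows. Model error is treated by Moodey et al. [2013], and learned surrogates by Adrian et al. [2025], Sanz-Alonso and Waniorek [2025] and Li and Sanz-Alonso [2026]. Celik et al. [2019] use spectral filtering in discrete-time assimilation, again with viscosity. Jiang et al. [2026] show that one nudging step reduces the error at any observation spacing.

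**Flows with drag.** For viscosity $\nu$ and vorticity forcing $f$, Ilyin and Titi [2006] show that a node spacing of order $(\alpha\nu/\|f\|_\infty)^{1/2}$ is determining. This spacing vanishes with $\nu$. Bai et al. [2026] prove exponential mixing for randomly forced Euler flow with large drag. Nam et al. [2000] relate the regularity of vorticity to the competition between drag and stretching. We know of no published matching bounds for long-time assimilation of an inviscid nonlinear flow.

**Sources of the techniques.** Transport estimates in negative regularity are standard [Bahouri et al., 2011]; see Bedrossian et al. [2024] for their use in mixing. Our lower bounds combine several classical devices:

- exact waves on linear flows [Craik and Criminale, 1986] and their transient growth [Orr, 1907];
- the mode recurrence of Meshalkin and Sinai [1961];
- the idea of echo chains [Bedrossian and Masmoudi, 2015; Deng and Zillinger, 2021];
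- the device of Golovkin [1964] for turning a linearized solution into two nonlinear solutions with the same forcing.

The new ingredient is an echo that overcomes drag, stays invisible to the sensors, and has exactly the size allowed by the upper bound.

## 4 Model description

Fix $0<\alpha<\Lambda$ and $0<\beta<1$. Set $b=\alpha/\Lambda$ and assume throughout that $\beta+b\ne1$. We write $[\,\cdot\,]_s$ for the Hölder seminorm and $\|\cdot\|_{C^\beta}=\|\cdot\|_\infty+[\,\cdot\,]_\beta$. Let $T$ be the length of an assimilation cycle.

**Dynamics.** The vorticity $\omega$ and wind $u$ satisfy
$$\partial_t\omega+U\cdot\nabla\omega+\alpha\omega=f,\qquad U=\Sigma(t)x+u,\qquad u=\nabla^\perp\Delta^{-1}\omega. \tag{1}$$
The symmetric trace-free matrix $\Sigma(t)$ is a prescribed background strain. Both $\Sigma$ and $f$ are piecewise continuous in time.

Let $\dot M=\Sigma M$ and $M(0)=I$. The fields $\omega,u,f$ have mean zero and are periodic under $M(t)\mathbb Z^2$. We require $M(nT)\in SL_2(\mathbb Z)$, so that they are $\mathbb Z^2$-periodic at observation times. This is the usual strained periodic box [Rogallo, 1981; Kraynik and Reinelt, 1992]. The choice $\Sigma=0$ gives the ordinary torus.

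**Assumption 1.** For all $t\ge0$ and all $x$,
$$\|\omega(t)\|_{C^\beta}\le R,\qquad \|f(t)\|_{C^\beta}\le R,\qquad \big|\tfrac12(\nabla U+\nabla U^{\mathsf T})\big|\le\Lambda,$$
where the last norm is the operator norm.

The strain bound implies $|\Sigma|\le\Lambda$, by averaging. It also implies that the flow map over time $t$ has Lipschitz constant at most $e^{\Lambda t}$.

We use the classical fact that $C^\beta$ data and forcing give a unique global solution [Majda and Bertozzi, 2002, Chapter 4]. Over one cycle, $\|\omega\|_{C^\beta}$ and $\|\nabla U\|_\infty$ are bounded in terms of the data, the forcing, $\beta$, $\Lambda$ and $T$. The background does not affect the proof: in coordinates moving with it, (1) is the usual equation with $\Delta$ replaced by a uniformly elliptic operator whose coefficients depend only on time.

Write $u_n=u(nT)$, and let $\mathcal F_n$ be the solution map of the $n$th cycle, so that $u_n=\mathcal F_n(u_{n-1})$.

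## 5 Methodology

### 5.1 Setting

**Observation operator $H$.** Let $1/h\in\mathbb N$. Fix a compactly supported probability measure $\mu$ on $\mathbb R^2$, invariant under $x\mapsto-x$, and define
$$(Hu)_i=\int u(hi+hx)\,\mu(dx),\qquad i\in\mathbb Z^2.$$
The footprint $\mu=\delta_0$ gives point observations on a regular grid. Cell averages are also included.

**Assumption 2.** The data are $y_n=Hu_n+\eta_n$, with periodic errors satisfying $|\eta_{n,i}|\le\gamma$. The surrogates $\mathcal G_n$ return $\mathbb Z^2$-periodic fields and satisfy
$$\|\mathcal G_n(u)-\mathcal F_n(u)\|_\infty\le\varepsilon\qquad\text{whenever }\|\operatorname{curl}u\|_{C^\beta}\le R'.$$

Nothing is assumed about derivatives of the surrogate, or about its behavior on rough inputs.

### 5.2 3DVar

Let $S_\ell=e^{\ell^2\Delta}$ be Gaussian smoothing, and let $\Pi$ be the orthogonal projection onto mean-zero divergence-free fields. We use the fixed gain
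$$(Ky)(x)=\sum_i y_i\,W(x/h-i),$$
where $W$ is the centered tensor-product cubic B-spline. Thus $W$ is $C^2$ with compact support, and $KH$ reproduces affine functions. Starting from $u_0^{\rm f}=0$, the filter is
$$\begin{aligned}
\text{(forecast)}\quad u_n^{\rm f}&=S_{\ell_n}\mathcal G_n(\hat u_{n-1}),&& n\ge1,\\
\text{(analysis)}\quad \hat u_n&=\Pi\big[u_n^{\rm f}+K(y_n-Hu_n^{\rm f})\big],&& n\ge0.
\end{aligned}\tag{2}$$
Here $\ell_n=\max\{2^{-n},\ell\}$. This is the smoothed fixed-gain scheme of Adrian et al. [2025], with a spline gain, a projection for incompressibility, and a spin-up during which the smoothing length decreases to $\ell$.

### 5.3 Theoretical long-time accuracy of 3DVar

Put $\theta=(1-b)/(1-b-\beta)$ if $\beta+b<1$. If $\beta+b>1$, put $\theta=\infty$ and $h^\theta=0$. Define the error level $\mathcal E$ and the *effective resolution* $\ell_*$ by
$$\mathcal E=\max\big\{\gamma,\ h^{1-b}\varepsilon^{\frac{\beta+b}{1+\beta}},\ h^\theta\big\}=h^{1-b}\ell_*^{\,\beta+b}. \tag{3}$$
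Constants below may depend on $\alpha,\Lambda,\beta,\mu$ and on parameters chosen before them. They never depend on $h,\gamma,\varepsilon,n$ or the particular flow.

**Theorem 1.** *Fix $\delta\in(0,1)$. There is $T_0$ such that, for every $T\ge T_0$ and $R>0$, there are $R_1,h_0,C>0$ with the following property. Suppose Assumptions 1 and 2 hold with $R'\ge R_1$, $h\le h_0$ and $\gamma,\varepsilon\le h^{1+\beta}$. Then the filter (2) with $\ell=\ell_*^{1-\delta/2}$ satisfies, for all $n\ge0$,*
$$\|\hat u_n-u_n\|_\infty\le C\big(2^{-\beta n}+\mathcal E^{1-\delta}\big),\qquad \|\operatorname{curl}(\hat u_n-u_n)\|_\infty\le C\ell_n^\beta.$$

The proof is in Appendix A.

## 6 Results

### 6.1 Optimality among all algorithms

An *estimator* is any function of the observations, the surrogates and $\Sigma$. It may use future observations. Define the minimax error
$$\mathcal R=\inf_{\text{estimators}}\ \sup\ \limsup_{n\to\infty}\|\hat u_n-u_n\|_\infty,$$
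where the supremum is over all flows, observation errors and surrogates satisfying Assumptions 1 and 2.

**Theorem 2.** *Fix $\delta\in(0,1)$. For every sufficiently large $T$ there is $R_0$ such that, for $R\ge R_0$ and $R'>0$, there are $h_0,c>0$ with*
$$\mathcal R\ge c\,\mathcal E^{1+\delta}\qquad\text{whenever }h\le h_0\text{ and }\gamma,\varepsilon\le h^{1+\beta}.$$
*If $\beta+b<1$, then for each such $h$ there are two flows satisfying Assumption 1, with the same $\Sigma$ and $f$, such that*
$$Hu_n^+=Hu_n^-\ \text{ for all }n,\qquad \limsup_{n\to\infty}\|u_n^+-u_n^-\|_\infty\ge c\,h^{(1+\delta)\theta}.$$

The proof is in Appendix B. When both theorems apply,
$$c\,\mathcal E^{1+\delta}\le\mathcal R\le C\,\mathcal E^{1-\delta}.$$

The exponents have a simple heuristic explanation. A vorticity error at scale $\ell$ has size at most $\ell^\beta$. Strain can bring it to scale $h$ in time $\Lambda^{-1}\log(h/\ell)$, during which drag multiplies it by $(\ell/h)^b$. The resulting wind error is $h^{1-b}\ell^{\beta+b}$. If this exceeds $\ell$, it displaces the fine structure enough to regenerate the original error. That happens when $\ell\lesssim h^\theta$.

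### 6.2 Comparison with interpolated observations

Without a model, the best error is of order $h^{1+\beta}$. The interpolant $Ky_n$ achieves it. Conversely, the steady flows $\omega=\pm ch^\beta\cos(2\pi x_1/h)$, with $f=\alpha\omega$ and $\Sigma=0$, give identical observations. Three consequences follow.

**Assimilation gains a power of $h$.** Since $\theta>1+\beta$, this happens whenever $\gamma$ and $\varepsilon$ lie below the interpolation error by a power of $h$. For example, with $\beta=b=1/4$ and perfect data and model, the exponent improves from $5/4$ to $3/2$.

**Surrogate error does not enter linearly.** Measured in the wind, it enters with the exponent $(\beta+b)/(1+\beta)<1$.

**Exact recovery has a threshold.** Let $\gamma=\varepsilon=0$. If $\alpha>(1-\beta)\Lambda$, a fixed grid recovers the whole inviscid flow exponentially fast. If $\alpha<(1-\beta)\Lambda$, no algorithm recovers every flow in the class.

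For $\beta<b$, integrating (1) along trajectories gives
$$[\omega(t)]_\beta\le[\omega(0)]_\beta+\frac{\sup_t[f(t)]_\beta}{\alpha-\beta\Lambda}.$$
Hence, for Lipschitz initial vorticity and uniformly Lipschitz forcing, the strain bound alone gives exact recovery when $\Lambda<2\alpha$: take $\beta\in(1-b,b)$.

### 6.3 The ordinary torus

Theorem 1 includes $\Sigma=0$, whereas the examples in Theorem 2 use background strain. When $\theta<2$, the obstruction also occurs without it.

**Theorem 3.** *Suppose $2\beta+b<1$ and $\mu$ has a smooth density. Fix $\delta\in(0,1)$ and $L\ge2$. For every sufficiently large $T$ there is $R_0$ such that, for $R\ge R_0$ and $R'>0$, there are $h_0,c>0$ with the following property. If $h\le h_0$ and $\gamma=\varepsilon=h^L$, the minimax error over flows with $\Sigma=0$ is at least $c\,h^{(1+\delta)\theta}$.*

For large $L$ we have $\mathcal E=h^\theta$, so this matches Theorem 1. The proof is in Appendix C.

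## 7 Conclusions

For the flows considered here, observations at spacing $h$ determine the vorticity down to the effective resolution $\ell_*$ in (3). Smoothing the surrogate at about that scale makes fixed-gain 3DVar optimal in exponent. In the worst case, flow-dependent gains and future observations cannot improve the exponent.

The results concern an idealized model and do not certify any operational system. They require long cycles, and the examples in the lower bounds use time-dependent forcing with structure below the grid scale. We have not determined the optimal error for short cycles, at the threshold $\beta+b=1$, or on the ordinary torus beyond the scope of Theorem 3.

## References

- M. Adrian, D. Sanz-Alonso, R. Willett. Data assimilation with machine learning surrogate models: A case study with FourCastNet. *Artif. Intell. Earth Syst.* 4, 2025. arXiv:2405.13180.
- A. Azouani, E. Olson, E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.* 24, 2014.
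- H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.
- R. Bai, C. Feng, H. Zhao. Exponential mixing for 2D stochastic damped Euler equation driven by bounded noise. arXiv:2606.29352, 2026.
- J. Bedrossian, P. Flynn, S. Punshon-Smith. Negative regularity mixing for random volume preserving diffeomorphisms. arXiv:2410.19251, 2024.
- J. Bedrossian, N. Masmoudi. Inviscid damping and the asymptotic stability of planar shear flows in the 2D Euler equations. *Publ. Math. IHÉS* 122, 2015.
- E. Celik, E. Olson, E. S. Titi. Spectral filtering of interpolant observables for a discrete-in-time downscaling data assimilation algorithm. *SIAM J. Appl. Dyn. Syst.* 18, 2019.
- A. D. D. Craik, W. O. Criminale. Evolution of wavelike disturbances in shear flows. *Proc. R. Soc. Lond. A* 406, 1986.
- Y. Deng, C. Zillinger. Echo chains as a linear mechanism. *Arch. Ration. Mech. Anal.* 242, 2021.
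- K. K. Golovkin. Nonuniqueness of the solutions of certain boundary problems for the equations of hydromechanics. *USSR Comput. Math. Math. Phys.* 4, 1964.
- K. Hayden, E. Olson, E. S. Titi. Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations. *Physica D* 240, 2011.
- A. A. Ilyin, E. S. Titi. Sharp estimates for the number of degrees of freedom for the damped-driven 2D Navier–Stokes equations. *J. Nonlinear Sci.* 16, 2006.
- N. Jiang, W. Layton, N. Nechingal Raghunathan, T. Yang. Data assimilation with infrequent, sparse observations and moderate parameters. arXiv:2609.06901, 2026.
- A. M. Kraynik, D. A. Reinelt. Extensional motions of spatially periodic lattices. *Int. J. Multiphase Flow* 18, 1992.
- W. Li, D. Sanz-Alonso. Continuous data assimilation with learned surrogate dynamics. arXiv:2606.00480, 2026.
- A. J. Majda, A. L. Bertozzi. *Vorticity and Incompressible Flow.* Cambridge University Press, 2002.
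- L. D. Meshalkin, Ya. G. Sinai. Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid. *J. Appl. Math. Mech.* 25, 1961.
- A. J. F. Moodey, A. S. Lawless, R. W. E. Potthast, P. J. van Leeuwen. Nonlinear error dynamics for cycled data assimilation methods. *Inverse Problems* 29, 2013.
- K. Nam, E. Ott, T. M. Antonsen, P. N. Guzdar. Lagrangian chaos and the effect of drag on the enstrophy cascade in two-dimensional turbulence. *Phys. Rev. Lett.* 84, 2000.
- W. M'F. Orr. The stability or instability of the steady motions of a perfect liquid and of a viscous liquid. *Proc. R. Irish Acad. A* 27, 1907.
- R. S. Rogallo. Numerical experiments in homogeneous turbulence. NASA TM-81315, 1981.
- D. Sanz-Alonso, A. M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.* 3, 2015.
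- D. Sanz-Alonso, N. Waniorek. Long-time accuracy of ensemble Kalman filters for chaotic dynamical systems and machine-learned dynamical systems. *SIAM J. Appl. Dyn. Syst.* 24, 2025.

## Appendix A. Proof of Theorem 1

We follow the wind error in two Hölder seminorms. In the stronger one, drag outweighs stretching. In the weaker one, the observations gain a power of $h$, which controls the remaining coupling.

Regard periodic fields as bounded functions on $\mathbb R^2$, and write $[v]_{1+\beta}=[\nabla v]_\beta$. Let $\Delta_j$ be the Littlewood–Paley block with frequencies in $[2^{j-1},2^{j+1}]$. For $\mathbb Z^2$-periodic fields only $j\ge0$ occur.

We use these standard facts [Bahouri et al., 2011, Chapter 2]. For $s\in(0,1)\cup(1,2)$, the seminorm $[v]_s$ is equivalent to $\sup_j2^{js}\|\Delta_jv\|_\infty$, and $\Pi$ is bounded in it. Also,
$$\begin{aligned}
\|\Delta_jS_\ell v\|_\infty&\le C\min\{1,(2^j\ell)^{-2}\}\|\Delta_jv\|_\infty,\\
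\|\Delta_j(I-S_\ell)v\|_\infty&\le C\min\{1,(2^j\ell)^{2}\}\|\Delta_jv\|_\infty.
\end{aligned}\tag{4}$$
In this appendix, constants $C$ are independent of $T$ and of all bounds on vorticity and forcing. Constants $C'$ may depend on them.

### (a) The forecast step

**Lemma 1.** *Count time from the start of a cycle. Let $\omega,\tilde\omega$ solve (1) with the same $\Sigma$, where $|\Sigma|\le\Lambda$, and with forcings $f$ and $f+\operatorname{curl}X$. Suppose the initial values and forcings are bounded in $C^\beta$. Put $v=\tilde u-u$ and let $0<\kappa\le\beta$. Then*
$$\sup_{t\le T}\|v(t)\|_\infty\le C'\Big([v(0)]_\kappa+\sup_{t\le T}[X(t)]_\kappa\Big). \tag{5}$$
*If $X=0$ and $\omega$ satisfies Assumption 1, then for $0<\sigma<1$,*
$$\|\Delta_jv(T)\|_\infty\le Ce^{((1-\sigma)\Lambda-\alpha)T}2^{-j\sigma}[v(0)]_\sigma+C'2^{-j\beta}[v(0)]_\kappa. \tag{6}$$

*Proof.* Suppose $\|\varphi\|_{L^1}\le1$ and $\|\nabla\varphi\|_{L^1}\le1/r$. For any vector field $Y$ and $0<\sigma<1$,
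$$|\langle\operatorname{curl}Y,\varphi\rangle|\le Cr^{\sigma-1}[Y]_\sigma,\qquad
|\langle\tilde\omega v,\nabla\varphi\rangle|\le Cr^{\beta-1}[\tilde\omega]_\beta\|v\|_\infty. \tag{7}$$
To see this, split $Y$, respectively $\tilde\omega$, into its mollification at scale $r$ and a remainder. Pair the remainder with $\nabla\varphi$. In the smooth part, put the derivative on the mollified factor; for the second inequality this uses $\operatorname{div}v=0$.

The difference $w=\tilde\omega-\omega$ solves
$$\partial_tw+U\cdot\nabla w+\alpha w=\operatorname{curl}X-\operatorname{div}(\tilde\omega v).$$
Let $\phi_{s,t}$ be the flow of $U$ from time $s$ to time $t$, and put $\varphi_s=\varphi\circ\phi_{s,t}$. For Schwartz $\varphi$,
$$\langle w(t),\varphi\rangle=e^{-\alpha t}\langle w(0),\varphi_0\rangle+\int_0^te^{-\alpha(t-s)}\big(\langle\tilde\omega v,\nabla\varphi_s\rangle+\langle\operatorname{curl}X,\varphi_s\rangle\big)\,ds.$$
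Let $\Lambda_1$ bound the strain rate of $U$. We may always take $\Lambda_1\le C'$, and under Assumption 1 we take $\Lambda_1=\Lambda$. Since the flow preserves area, (7) applies to $\varphi_s$ with $r$ replaced by $re^{-\Lambda_1(t-s)}$.

Each component of $\Delta_jv(x)$ equals $2^{-j}\langle w,4^j\Phi(2^j(x-\cdot))\rangle$ for a fixed Schwartz function $\Phi$. Taking $r=2^{-j}$ gives
$$\|\Delta_jv(t)\|_\infty\le Ce^{((1-\sigma)\Lambda_1-\alpha)t}2^{-j\sigma}[v(0)]_\sigma+C'\int_0^t\big(2^{-j\beta}\|v\|_\infty+2^{-j\kappa}[X]_\kappa\big)\,ds. \tag{8}$$

During the cycle the period lattice is distorted by at most $e^{\Lambda T}$. Hence only blocks with $2^{-j}\le C'$ occur, and $\|v\|_\infty\le C'[v]_\kappa$ because $v$ has mean zero. Take $\sigma=\kappa$ in (8), multiply by $2^{j\kappa}$, take the supremum over $j$, and apply Gronwall's inequality. This gives (5). Substituting (5) in (8) gives (6). ∎

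### (b) The analysis step

**Lemma 2.** *Let $v=\Pi(e-KHe+K\eta)$ with $|\eta_i|\le\gamma$. For $0<s\le\sigma<1$,*
$$[v]_s\le Ch^{-s}\big(h^\sigma[e]_\sigma+\gamma\big),\qquad [v]_{1+\beta}\le C\big([e]_{1+\beta}+h^{-1-\beta}\gamma\big).$$

*Proof.* For $m=0,1,2$ we have
$$\|\nabla^mK\eta\|_\infty\le Ch^{-m}\gamma,\qquad |\nabla^mKHe(x)|\le Ch^{-m}\sup_{|x'-x|\le Ch}|e(x')|.$$
Since $KH$ reproduces affine functions, we may subtract from $e$ its Taylor polynomial at $x$ of degree zero or one. This gives
$$\|e-KHe\|_\infty+h\|\nabla KHe\|_\infty\le Ch^\sigma[e]_\sigma,$$
$$\|\nabla(e-KHe)\|_\infty+h\|\nabla^2KHe\|_\infty\le Ch^\beta[e]_{1+\beta}.$$
Treating increments longer and shorter than $h$ separately yields both claims for $e-KHe+K\eta$. Finally, apply the boundedness of $\Pi$. ∎

### (c) Combining the two steps

**Parameters.** Choose $0<\kappa<\min\{\beta,b,\delta(\beta+b)/2\}$ and set
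$$\sigma=1-b+\kappa,\qquad \rho=1+\beta-\sigma=\beta+b-\kappa.$$
If $\beta+b>1$, also require $\sigma\le\beta$, and put $J_h=h^{1-b}$. If $\beta+b<1$, also require $\theta\kappa<(1-b)\delta/2$, and put $J_h=h^{1-b}\ell^{\beta-\sigma}$.

By (3) and the hypotheses, $\max\{h^\theta,\varepsilon^{1/(1+\beta)}\}\le\ell_*\le h$. Hence
$$\varepsilon\le\ell_n^{1+\beta},\qquad \gamma\le h^{1-b}\ell_*^{\beta+b}\le h^\sigma\ell_n^\rho. \tag{9}$$
When $\beta+b<1$, the bound $\ell\ge h^{\theta(1-\delta/2)}$ gives $J_h\le h^{(1-b)\delta/2-\theta\kappa}$. In both cases $J_h\to0$ as $h\to0$, uniformly in $\gamma$ and $\varepsilon$.

**Induction.** Let $e_n=u_n^{\rm f}-u_n$ and $v_n=\hat u_n-u_n$, so that $v_n=\Pi(e_n-KHe_n+K\eta_n)$. We prove, for a constant $B\ge1$ chosen below, that
$$\|\Delta_je_n\|_\infty\le B\,m_j(\ell_n),\qquad m_j(l):=l^{1+\beta}\min\{(2^jl)^{-\sigma},(2^jl)^{-1-\beta}\}. \tag{10}$$
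For $n=0$ this holds if $B\ge CR$, since $e_0=-u_0$ and $\ell_0=1$.

Suppose (10) holds at $n$. Then $[e_n]_\sigma\le CB\ell_n^\rho$ and $[e_n]_{1+\beta}\le CB$. Lemma 2, (9) and $\gamma\le h^{1+\beta}$ give
$$[v_n]_\sigma\le CB\ell_n^\rho,\qquad [v_n]_\kappa\le CBh^{1-b}\ell_n^\rho,\qquad [v_n]_{1+\beta}\le CB. \tag{11}$$
In particular $\|\operatorname{curl}\hat u_n\|_{C^\beta}\le R+CB=:R_1$, so Assumption 2 applies at $\hat u_n$.

Put $l=\ell_{n+1}$, so that $\ell_n\le2l$, and decompose
$$e_{n+1}=S_l\big(\mathcal F_{n+1}(\hat u_n)-u_{n+1}\big)+S_l(\mathcal G_{n+1}-\mathcal F_{n+1})(\hat u_n)+(S_l-I)u_{n+1}.$$
By (4) and (9), the $j$th blocks of the last two terms are together bounded by
$$C\varepsilon\min\{1,(2^jl)^{-2}\}+CR\,2^{-j(1+\beta)}\min\{1,(2^jl)^2\}\le C(1+R)\,m_j(l).$$
Note that $(1-\sigma)\Lambda-\alpha=-\kappa\Lambda$. By (4), (6) and (11), the $j$th block of the first term is bounded by
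$$Bl^\rho\min\{1,(2^jl)^{-2}\}\big(Ce^{-\kappa\Lambda T}2^{-j\sigma}+C'h^{1-b}2^{-j\beta}\big)\le B\big(Ce^{-\kappa\Lambda T}+C'J_h\big)m_j(l).$$
For this inequality, use $2^{-j\beta}\le2^{-j\sigma}$ if $\sigma\le\beta$. If $\sigma>\beta$, use $l^\rho2^{-j\beta}=l^{\beta-\sigma}\,l^{1+\beta}(2^jl)^{-\beta}$ and $l\ge\ell$.

We have shown
$$\|\Delta_je_{n+1}\|_\infty\le\Big(C_1(1+R)+B\big(C_1e^{-\kappa\Lambda T}+C'J_h\big)\Big)m_j(l),$$
where $C_1\ge1$ is independent of $T,R,B$ and is large enough for the case $n=0$. Choose $T_0$ with $C_1e^{-\kappa\Lambda T_0}\le1/4$, and set $B=2C_1(1+R)$. Given $T$, this fixes $R_1$ and $C'$. Then choose $h_0$ so that $C'J_h\le1/4$ for $h\le h_0$. The induction closes.

**Conclusion.** By (11),
$$\|v_n\|_\infty\le C[v_n]_\kappa\le CBh^{1-b}\ell_n^\rho.$$
Since $\rho\ge\beta$ and $(1-\delta/2)\rho\ge(1-\delta)(\beta+b)$, this proves the wind bound. Interpolation gives
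$$\|\nabla v_n\|_\infty\le C\big(\ell_n^{\sigma-1}[v_n]_\sigma+\ell_n^\beta[v_n]_{1+\beta}\big)\le CB\ell_n^\beta,$$
which proves the vorticity bound. ∎

## Appendix B. Proof of Theorem 2

If two admissible flows are consistent with the same data, surrogates and $\Sigma$, then
$$\mathcal R\ge\tfrac12\limsup_n\|u_n^+-u_n^-\|_\infty.$$
We construct such a pair for each term of (3). Constants may now depend on $T$, but not on the parameters $N$ and $Q$ below.

### (a) The background strain

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with largest eigenvalue $\lambda$. Set
$$m_0=\lfloor\Lambda T/\log\lambda\rfloor-1,\qquad \Lambda'=m_0T^{-1}\log\lambda,\qquad b'=\alpha/\Lambda'.$$
For large $T$ we have $b<b'<1$, and $b'\to b$ as $T\to\infty$. Choose $0\le\varsigma\in C_c^\infty(0,T)$ with $\int\varsigma=m_0$ and $\|\varsigma\|_\infty\log\lambda<\Lambda$. Wavevectors carried by the background obey $\dot k=-\Sigma k$, so a cycle with $\Sigma=\mp\varsigma\log A$ multiplies them by $A^{\pm m_0}$.

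For an integer $m_1\ge1$, put $P=A^{m_0m_1}$ and $Q=e^{\Lambda'm_1T}$. A *stage* consists of a *pause*, which is one cycle with $\Sigma=0$, followed by $m_1$ strained cycles. We alternate the sign between stages, so that $G(t)=M(t)^{-1}$ moves from $I$ to $P$, back to $I$, and so on. Thus $G(t)=P^{r(t)}$ with $0\le r(t)\le1$, and $G(nT)\in SL_2(\mathbb Z)$.

For $N\in\mathbb N$, define
$$p=(2\pi N,0),\qquad q=P^{-1}p-p,\qquad k_j(t)=G(t)(p+jq),\quad j\in\mathbb Z.$$
All entries of $P^{\pm1}$ have modulus comparable to $Q$. Hence $|q|\asymp|Pq|\asymp NQ$ and $|p\wedge q|\asymp N^2Q$.

In a pause, the *active index* is $j_*=0$ if $G=I$ and $j_*=1$ if $G=P$. Then $k_j=p+(j-j_*)Gq$. For large $Q$,
$$\begin{gathered}
cN\le|k_j(t)|\le C(1+|j|)NQ\quad\text{at all times},\\
|k_{j_*}|\asymp N,\qquad |k_j|\ge cNQ\ \ (j\ne j_*)\quad\text{in pauses}.
\end{gathered}\tag{12}$$
The first lower bound holds because $k_j(nT)$ is a nonzero element of $2\pi N\mathbb Z^2$. The upper bound follows from convexity of $r\mapsto|P^rk|^2$.

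### (b) A self-sustaining echo

Let $\bar\omega=a(t)\cos(G(t)q\cdot x)$, with wind $\bar u$. On the pause beginning at $t_0$, take $a(t)=\tau\varsigma(t-t_0)/m_0$, where $\tau>0$ may vary between stages. Outside pauses, take $a=0$.

We solve the linearized equation
$$\mathcal Lw:=\partial_tw+(\Sigma x+\bar u)\cdot\nabla w+v\cdot\nabla\bar\omega+\alpha w=0 \tag{13}$$
in the form
$$w=\sum_jz_j(t)\cos(k_j\cdot x),\qquad v=\sum_jz_j(t)\frac{k_j^\perp}{|k_j|^2}\sin(k_j\cdot x).$$
The product formula for sines shows that (13) holds if
$$\dot z_j+\alpha z_j=a\,(D_{j+1}z_{j+1}-D_{j-1}z_{j-1}),\qquad D_j=\tfrac12(p\wedge q)\big(|k_j|^{-2}-|Gq|^{-2}\big). \tag{14}$$
In a pause the $D_j$ are constant, and by (12),
$$|D_{j_*}|\asymp Q,\qquad |D_j|\le C/Q\quad(j\ne j_*). \tag{15}$$
Put $\|z\|=\sum_j2^{|j|}|z_j|$. Call a stage *good, with amplitude $Z$*, if $|z_{j_*}|=Z>0$ and $\|z\|\le8Z$ at its start.

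**Lemma 3.** *Suppose $\tau$ is sufficiently small and $\tau Q$ is sufficiently large. A good stage with amplitude $Z$ is followed by a good stage with amplitude $Z'\asymp\tau Q^{1-b'}Z$. If $Z,Z'\le1/Q$, then throughout the first of these stages,*
$$\|v\|_\infty\le\frac C{NQ},\qquad \|\nabla^mv\|_\infty\le CQ^{b'-1}(NQ)^{m-1}\quad(m=1,2,3). \tag{16}$$

*Proof.* Write the right side of (14) as $a\mathcal Az$. In the pause,
$$z(t)=e^{-\alpha(t-t_0)}e^{s\mathcal A}y,\qquad y=z(t_0),\qquad s=\int_{t_0}^ta\in[0,\tau].$$
Let $\mathcal Ny=D_{j_*}y_{j_*}(\mathbf e_{j_*-1}-\mathbf e_{j_*+1})$, where $\mathbf e_j$ are the coordinate sequences. By (15),
$$\mathcal N^2=0,\qquad \|\mathcal N\|\le CQ,\qquad \|\mathcal A-\mathcal N\|\le C/Q.$$
Consequently $\|\mathcal A^2\|\le C$. Separating the even and odd terms of the exponential series gives, for $s\le1$,
$$\|e^{s\mathcal A}y-s\mathcal Ny\|\le C\|y\|+Cs^3\|\mathcal Ny\|\le C(1+s^3Q)Z. \tag{17}$$

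Put $g=\tau|D_{j_*}|$. Under the hypotheses, the right side of (17) is at most $gZ/4$. The next active index is $1-j_*$. The corresponding entry of $\tau\mathcal Ny$ has modulus $gZ$, and $\|\tau\mathcal Ny\|\le5gZ$. Therefore that entry of $e^{\tau\mathcal A}y$ has modulus in $[\frac34gZ,\frac54gZ]$, while $\|e^{\tau\mathcal A}y\|\le\frac{21}4gZ$. Over the whole stage, drag multiplies every entry by $e^{-\alpha T}Q^{-b'}$. This proves the first claim.

During the pause, (17) gives
$$\|z\|\le C\tau QZ\le CQ^{b'}Z'\le CQ^{b'-1},$$
and $\|z\|$ decreases afterwards. Together with (12), this proves the derivative bounds.

The equation for $z_{j_*}$ involves only $D_{j_*\pm1}=O(1/Q)$, so $|z_{j_*}|\le CZ$ throughout the stage. This mode contributes at most $C/(NQ)$ to $v$. For the other modes, let $t'$ be the time elapsed since the end of the pause, with $t'=0$ during it. Then $|k_j|\ge cNQe^{-\Lambda't'}$, so their total contribution is at most
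$$\frac{CQ^{b'-1}e^{-\alpha t'}}{NQe^{-\Lambda't'}}=\frac C{NQ}\Big(\frac{e^{\Lambda't'}}Q\Big)^{1-b'}\le\frac C{NQ}.\qquad∎$$

Start from $z(0)=Q^{-1}\mathbf e_0$, with $Q$ large. The next amplitude depends continuously on $\tau$. By Lemma 3 and the intermediate value theorem, we can choose $\tau\asymp Q^{b'-1}$ in each stage so that every stage has amplitude exactly $1/Q$. The lemma applies because $0<b'<1$.

At the start of every stage, the active mode dominates $v$ at the point $x_N=(1/(4N),0)$, so
$$|v(x_N)|\ge\frac{c}{NQ}. \tag{18}$$

For $0\le\zeta\le1$, define
$$\omega^\pm=\bar\omega\pm\zeta w,\qquad f=(\dot a+\alpha a)\cos(Gq\cdot x)+\zeta^2\,v\cdot\nabla w.$$
Since $\bar u\cdot\nabla\bar\omega=0$ and $\mathcal Lw=0$, both $\omega^+$ and $\omega^-$ solve (1) exactly, with this same forcing.

By (16), $\omega^\pm$ and $f$ are $O(Q^{b'-1})$, and their gradients are $O(Q^{b'-1}NQ)$. Hence
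$$\|\omega^\pm\|_{C^\beta}+\|f\|_{C^\beta}\le CQ^{b'-1}(NQ)^\beta,\qquad \|\nabla u^\pm\|_\infty\le CQ^{b'-1}. \tag{19}$$
As $\sup_t|\Sigma|<\Lambda$, the strain bound holds for large $Q$. The exact solution map is an admissible surrogate for both flows.

### (c) The three terms

**The term $h^\theta$.** Suppose $\beta+b<1$. Take $T$ so large that $\beta+b'<1$ and
$$\theta':=\frac{1-b'}{1-b'-\beta}\le(1+\delta)\theta.$$
Let $N=1/h$, and choose the least $m_1$ with $Q^{1-b'-\beta}\ge N^\beta$. For small $h$, $Q$ is large and $NQ\asymp h^{-\theta'}$. The Hölder norms in (19) are bounded by a constant, which we include in $R_0$.

At observation times all wavevectors lie in $2\pi N\mathbb Z^2$, so $u_n^\pm$ are odd and $h\mathbb Z^2$-periodic. By the symmetry of $\mu$, $Hu_n^\pm=0$. Taking $\zeta=1$ and using (18) proves the last statement of the theorem, and gives $\mathcal R\ge ch^{(1+\delta)\theta}$.

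**The term $\gamma$.** Take $N=1$ and one fixed large $Q$, and enlarge $R_0$ to cover (19). By (16), we can choose $\zeta=c\gamma$ so that $\zeta\|v\|_\infty\le\gamma$ at all times. The data $H\bar u(nT)$ are then consistent with both flows, and (18) gives $\mathcal R\ge c\gamma$.

**The term involving $\varepsilon$.** Suppose $\varepsilon>0$ and put $l=\varepsilon^{1/(1+\beta)}\le h$. Take $T$ large and $\kappa\in(0,\beta]$ small enough that $b'-b+\kappa\le\delta(\beta+b)$. Let $N=1/h$ and choose the least $m_1\ge1$ with $Q\ge h/l$. The wavevector $k_1=GP^{-1}p$ satisfies $|k_1|\le C/l$ at all times. Moreover $|k_1|\asymp1/l$ when $G=I$, and $|k_1|=2\pi/h$ when $G=P$.

Compare the unforced zero solution with the solution that starts from rest under the forcing
$$f=\zeta\,l^{\beta+\kappa}\cos(k_1\cdot x)\quad\text{in pauses with }G=I,\qquad f=0\quad\text{otherwise}.$$
The latter is $z(t)\cos(k_1(t)\cdot x)$ with $0\le z\le\zeta l^{\beta+\kappa}/\alpha$. It satisfies Assumption 1 when $\zeta$ is a small constant. Both flows have zero observations.

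The field $X=\nabla^\perp\Delta^{-1}f$ satisfies $[X]_\kappa\le C\zeta\varepsilon$. By (5), if $\zeta$ is small depending on $R'$, the unforced solution map is an admissible surrogate for both flows. Whenever a pause with $G=P$ begins, $z\ge c\,l^{\beta+\kappa}Q^{-b'}$. Therefore
$$\mathcal R\ge c\,h^{1-b'}l^{\beta+b'+\kappa}\ge c\,\big(h^{1-b}l^{\beta+b}\big)^{1+\delta}.$$

Taking the largest of the three bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We localize the echo near a stagnation point. It grows from negligible size in finitely many stages and then decays. The notation $O(h^\infty)$ means $O(h^m)$ for every $m$.

### (a) Parameters

We have $\theta<2$. Keeping the notation of Appendix B, take $T$ large and choose $\vartheta$ and $\delta_1>0$ with
$$\theta'-1<\vartheta<1,\qquad (1+\delta_1)(1+\vartheta)\le(1+\delta)\theta.$$
Set $N=\lceil h^{-1-\delta_1}\rceil$, choose $Q\asymp N^\vartheta$, and use $\tau=(NQ)^{-\beta}$ in every stage. Then
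$$\tau Q^{1-b'}\asymp N^d,\qquad d=\vartheta(1-b'-\beta)-\beta>0.$$
Thus Lemma 3 applies for small $h$, and each stage multiplies the amplitude by a factor comparable to $N^d$. Fix an integer $J$ with $dJ\ge L+3$.

Call a cycle *idle* if $\Sigma=0$ and $a=0$. A *run* consists of one idle cycle, then $J$ stages, then a number of idle cycles to be chosen.

### (b) A wave packet on the plane

For $\xi\in\mathbb C^2$ with $|\xi|\le2$, replace $p$ by $p+N^{1/2}P^{-1/2}\xi$, keeping $q$ fixed. Read $|k_j|^2$ as $k_j\cdot k_j$ in (14). Every wavevector changes by at most $2(NQ)^{1/2}=o(N)$, and $p\wedge q$ changes by a factor $1+o(1)$. Hence (12) and (15) remain valid, and Lemma 3 holds uniformly for real $\xi$.

Begin the first stage with $z=c_0Q^{-1}N^{-dJ}\mathbf e_0$. For a small constant $c_0$ and all real $\xi$, every amplitude in the run is at most $1/Q$, and the amplitude after stage $J$ is at least $c/Q$.

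Average these solutions of (13) against a smooth probability density supported in the real unit disc. Call the result $w$, with wind $v$ and stream function $\psi$. It solves (13) and satisfies (16) throughout the run.

It also satisfies (18) at the end of stage $J$. Indeed, the active coefficient is continuous and nonzero in $\xi$, hence of one sign, and $k_{j_*}=p+o(N)$. So the dominant contributions at $x_N$ do not cancel.

The coefficients $z_j$ are holomorphic in $\xi$. The bound $\|\mathcal A^2\|\le C$ gives $\|e^{s\mathcal A}\|\le CQ$ for $0\le s\le1$, so $\|z\|\le(CQ)^J$ for complex $|\xi|\le2$. By Cauchy's estimates, every $\xi$-derivative of the amplitudes in $\psi$ is bounded on the unit disc by a constant times one fixed power of $N$.

The $\xi$-gradient of each phase $k_j\cdot x$ has length
$$N^{1/2}\big|P^{r(t)-1/2}x\big|\ge(N/Q)^{1/2}|x|.$$
Since $\vartheta<1$, each integration by parts in $\xi$ gains a positive power of $N$. Consequently, for any fixed $r_0>0$,
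$$\nabla^m\psi,\ \nabla^m\partial_t\psi=O(h^\infty)\quad\text{on }|x|\ge r_0,\quad\text{for each }m\ge0. \tag{20}$$

### (c) Transfer to the torus

Let $\Psi$ be the quadratic stream function of $\Sigma x$, and let $\bar\psi=-a|Gq|^{-2}\cos(Gq\cdot x)$.

Choose a smooth cutoff $0\le\chi_0\le1$, supported in $|x|<1/3$ and equal to one on some disc $|x|\le2r_0$. By taking it to vary slowly in $\log|x|$, we make $|x||\nabla\chi_0|+|x|^2|\nabla^2\chi_0|$ so small that $\nabla^\perp(\chi_0\Psi)$ has strain rate uniformly below $\Lambda$. This choice is independent of $h$.

Let $\chi_1$ be a smooth cutoff equal to one on $|x|\le r_0$ and supported in $|x|<2r_0$. Let $\chi(t)$ rise smoothly from zero to one in the first cycle of the run and return to zero in the last. By the choice of $J$, $\|w\|_{C^1}=O(h^{L+1})$ in the first cycle. Take enough final idle cycles that the same holds in the last one.

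Periodize the compactly supported stream functions
$$\psi^\pm=\chi_0(\Psi+\bar\psi)\pm\chi\chi_1\psi,$$
and repeat the run forever. Define $f^\pm$ so that these flows solve (1) on the ordinary torus. Writing $\tilde v=\nabla^\perp(\chi\chi_1\psi)$ and $\tilde w=\operatorname{curl}\tilde v$, we have
$$f^\pm=\bar f+\tilde v\cdot\nabla\tilde w\pm\mathcal L\tilde w.$$
Here $\bar f$ is the forcing of the base flow $\chi_0(\Psi+\bar\psi)$. The operator $\mathcal L$ is that of (13), because $\chi_0=1$ on the support of $\chi_1$. Since $\mathcal Lw=0$, only derivatives of the cutoffs contribute to $\mathcal L\tilde w$. By (20) and the choice of $\chi$,
$$\|f^+-f^-\|_{C^1}=O(h^{L+1}). \tag{21}$$

**Admissibility.** The functions $\Psi$ and $\bar\psi$ are never nonzero at the same time. The first contributes a smooth flow and forcing bounded independently of $h$. The second contributes vorticity and forcing with $C^\beta$ norm $O(\tau(NQ)^\beta)=O(1)$. By (16) and (20), the $C^\beta$ norms of $\tilde w$ and $\tilde v\cdot\nabla\tilde w$ are $O(Q^{b'-1}(NQ)^\beta)=O(1)$. The oscillating parts add $O(\tau)$ to the strain rate. Thus Assumption 1 holds for $R\ge R_0$ and small $h$.

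**Indistinguishability.** All wavevectors of $v$ have length at least $cN\ge ch^{-1-\delta_1}$, and the Fourier transform of $\mu$ decays rapidly. Together with (20), this gives $H(u_n^+-u_n^-)=O(h^\infty)$. By (5) and (21), the two solution maps differ by $O(h^{L+1})$ on the set in Assumption 2. For small $h$, the exact data and solution map of $u^-$ are therefore admissible for both flows with $\gamma=\varepsilon=h^L$.

Finally, (18) holds at one observation time in every run. Every estimator thus has long-time error at least $c/(NQ)\ge c\,h^{(1+\delta)\theta}$ for one of the two flows. ∎
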